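\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\title{Investment Equilibria and Sharp Efficiency Guarantees\\ for Fair Sharing in Virtual Renewable Energy Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Awerkin, Falbo and Vargiolu describe a Renewable Energy Community (REC) as a leader-follower game. A coordinator fixes the shares of a self-consumption incentive by Nash bargaining, and two members then choose their capacities under geometric Brownian demand. We study this game with $n$ members, $m$ of whom can install plants of constant output, and with any demand whose discounted distribution has no atoms.

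We find all Nash equilibria for every sharing rule, which extends the known classification and corrects its central case. We then find the exact worst-case efficiency of the coordinator. If the incentive has nonincreasing elasticity in capacity, the coordinator secures at least the fraction $1/\big(m-1+(e^{n-1}/n)^{1/n}\big)$ of the cooperative Nash welfare, and the same fraction of the cooperative surplus. For Nash welfare this fraction is optimal for all $m$ and $n$, already under geometric Brownian demand. It is about $46.2\%$ when $m=n=2$. Without the elasticity condition, we find the optimal fraction in terms of the ratio of peak to base load. For random generation we prove a guarantee of the optimal order $1/m$, under an elasticity condition on each plant.
\end{abstract}

\section{Introduction}

European legislation allows households, small firms and local authorities to produce and consume renewable electricity jointly, as a Renewable Energy Community (REC). In the virtual framework used in Italy, the members keep trading all their energy with the market. The community is paid a tariff on its \emph{self-consumption}, which is the smaller of its generation and its demand in each hour.

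This payment has to be divided, and the division affects investment. A member who builds a plant bears its whole cost but receives only a share of the incentive that the plant earns. A coordinator who wants a fair outcome must therefore use a single instrument, the vector of shares, both to attract capacity and to balance the members' gains.

Awerkin, Falbo and Vargiolu \cite{AFV} formalized this problem for a household and a biogas producer. Their main result, \cite[Proposition 4.7]{AFV}, lists Nash equilibria of the investment game in nine cases. Two questions remain. The first is what all the equilibria are, especially when several members need the incentive in order to invest. The second is how much of the value of cooperation is lost when a fair coordinator can only set shares. We answer both for communities of any size whose plants have constant output.

The rest of the paper proceeds as follows. Section 2 discusses related work. Section 3 recalls the decision of an agent outside the community. Section 4 contains the model and our results on its two levels. Section 5 works out two examples, and Section 6 concludes. The proofs are in the Appendix.

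\section{Bibliography review}

Many studies of RECs divide the community's value by cooperative game theory \cite{AEL,MMM}. Recent work considers coalitional co-investment \cite{YACP} and the admission of new members \cite{SBD}. Our starting point is the noncooperative model of \cite{AFV}, from which we take the profit functions, the disagreement points and the coordinator's objective.

The investment game is a partnership in the sense of Holmstr\"om \cite{H}, who showed that budget-balanced sharing of a joint output is generally inefficient. Its equilibria display the free riding familiar from the private provision of public goods \cite{BBV}. With fixed shares it has a weighted potential \cite{MS}, as Zuo \cite[Proposition 3]{Z} records for linear team contracts. Zuo also gives approximation guarantees for such contracts under homogeneity assumptions. Bachrach, Syrgkanis and Vojnovi\'c \cite{BSV} find that, with linear costs, the inefficiency of collaboration can grow linearly in the number of participants.

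The closest quantitative results concern two parties. Perakis and Roels \cite{PR} bound the loss of price-only supply contracts set by a profit-maximizing leader, for demand with increasing generalized failure rate \cite{LP}. D\"utting, Roughgarden and Talgam-Cohen \cite{DRT} show that a principal who uses linear contracts may lose a factor logarithmic in the range of expected rewards. Our estimates for a single producer adapt ideas from these two papers, namely the comparison with constant elasticity and examples in which the leader is indifferent over a whole range of contracts. Welfare guarantees for the Nash bargaining solution are known in bilateral trade with private values \cite{BFM,BCCF}. These results do not cover a bargaining leader who faces several capacity-constrained investors.

\subsection{Main contribution}

First, Theorem \ref{ne} replaces the nine cases of \cite{AFV} by one formula and describes the whole equilibrium set. It allows any number of members and any demand with atomless discounted distribution. It also corrects case 6 of \cite[Proposition 4.7]{AFV}, according to which only one sharing rule admits an equilibrium when both members need the incentive. Every rule admits one, and the rule singled out there can be arbitrarily far from optimal.

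Second, Proposition \ref{coord} reduces the coordinator's problem to finitely many problems in one variable. Our main result, Theorem \ref{sharp}, gives the exact worst-case ratio between the cooperative outcome and the coordinator's outcome, under either an elasticity condition or a bound on the ratio of peak to base load. To our knowledge, no guarantee was available even for two members.

Third, Theorem \ref{random} treats generation that varies over time, an extension proposed in \cite{AFV}. There we obtain the optimal order of the loss under an elasticity condition, but not the optimal constant.

\section{Investment outside the community}

There are $n\ge2$ agents. At time zero, agent $i$ chooses a capacity $y_i\in[0,\theta_i]$, with $\theta_i<\infty$. We call $i$ a \emph{producer} if $\theta_i>0$ and a \emph{pure consumer} otherwise. The number of producers is $m\ge1$. Until Section \ref{secrandom}, plants have constant output, and capacity is measured in units of that output.

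As in \cite[Section 3]{AFV}, the expected discounted profit without incentives is affine:
\[
J_i^0(y_i)=J_i^0(0)+g_iy_i .
\]
The net unit profit $g_i\in\mathbb R$ accounts for sales, fuel and installation costs. Prices affect decisions only through $g_i$, so we need no model for them. An agent who stays alone obtains the \emph{disagreement point}
\[
d_i:=\max_{y_i}J_i^0(y_i)=J_i^0(0)+g_i^+\theta_i .
\]
We write $c_i:=(-g_i)^+$ for the unit loss that the incentive has to cover.

\section{A model for virtual communities with many members}

\subsection{Sharing rules and capacity decisions}

Let the community's demand $D$ be a strictly positive measurable process. The tariff $Z>0$ is paid until a random time $\tau>0$, which may depend on $D$, and the discount rate is $r>0$. With total capacity $Y:=\sum_iy_i$, the incentive is worth
\[
W(Y):=Z\,\mathbb E\Big[\int_0^\tau e^{-rs}\min(D(s),Y)\,ds\Big].
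\]

\begin{assumption}\label{ass}
The discounted distribution of demand, $\nu(\cdot):=Z\,\mathbb E\big[\int_0^\tau e^{-rs}\mathbf 1_{\{D(s)\in\,\cdot\,\}}ds\big]$, has no atoms.
\end{assumption}

Then $W'(Y)=\nu((Y,\infty))$. Thus $W$ is $C^1$, concave and nondecreasing, with $W(0)=0$.

A \emph{sharing rule} is a vector $\beta\in\Delta:=\{\beta\in(0,1)^n:\sum_i\beta_i=1\}$. Member $i$ earns $J_i:=J_i^0(y_i)+\beta_iW(Y)$, so its gain from joining is
\[
u_i(\beta,y):=J_i-d_i=\beta_iW(Y)+g_iy_i-g_i^+\theta_i .
\]
Let $E(\beta)$ be the set of pure Nash equilibria of the capacity game. Gains are nonnegative at an equilibrium, since each member can choose its stand-alone capacity.

The coordinator maximizes the Nash product $\prod_iu_i$, or equivalently the \emph{Nash welfare}
\[
N(\beta,y):=n\Big(\prod_{i=1}^nu_i(\beta,y)\Big)^{1/n}.
\]
Since equilibria need not be unique, we define two values:
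\[
N^+:=\sup_{\beta\in\Delta}\ \max_{y\in E(\beta)}N(\beta,y),\qquad
N^-:=\sup_{\beta\in\Delta}\ \min_{y\in E(\beta)}N(\beta,y).
\]
A \emph{Stackelberg solution} is a pair $(\beta^*,y^*)$ with $y^*\in E(\beta^*)$ that attains $N^+$. The value $N^-$ can be secured, up to an arbitrarily small error, whichever equilibrium the members select.

The \emph{surplus} $S(y):=\sum_iu_i(\beta,y)$ does not depend on $\beta$. Its maximum $S^*$ is the cooperative surplus. It is also the cooperative Nash welfare, because with unrestricted transfers Nash bargaining gives each member the gain $S^*/n$. By the inequality of arithmetic and geometric means, $N(\beta,y)\le S(y)$ at every equilibrium. Hence $N^-\le N^+\le S^*$.

\begin{remark}\label{conv}
The profit functions of \cite{AFV} correspond to $n=m=2$, geometric Brownian demand and an independent exponential $\tau$. In their cases 7--9, the authors also regard the community as not formed when the biogas producer installs nothing. We do not impose this additional convention: a member who installs nothing remains a member.
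\end{remark}

\subsection{Lower-level problem: the investment game}

\subsubsection{Preliminary results}

Our efficiency bounds use one of two conditions. We call the demand \emph{regular} if the elasticity $YW'(Y)/W(Y)$ is nonincreasing on $(0,\infty)$. We say that it has \emph{peak ratio} at most $\Lambda>1$ if $\nu$ is concentrated on $[d_0,\Lambda d_0]$ for some $d_0>0$.

\begin{lemma}\label{reg}
Under Assumption \ref{ass}, the demand is regular if $t\mapsto W'(e^t)$ is log-concave.

In particular, let $D(s)=de^{\mu s+\sigma X(s)}$, with $X$ a Brownian motion and $d,\sigma>0$, and let $\tau$ be independent of $X$ and exponential with parameter $\lambda$. Then Assumption \ref{ass} holds and the demand is regular. If $-\gamma_1<0<\gamma_2$ are the roots of $\sigma^2x^2/2+\mu x=r+\lambda$, then
\begin{equation}\label{gbm}
W'(Y)=\frac{Z}{r+\lambda}\times
\begin{cases}
1-\frac{\gamma_2}{\gamma_1+\gamma_2}(Y/d)^{\gamma_1},&Y\le d,\\[1mm]
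\frac{\gamma_1}{\gamma_1+\gamma_2}(Y/d)^{-\gamma_2},&Y\ge d.
\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Formula \eqref{gbm} is the differentiated form of \cite[Lemma 4.1]{AFV}. The first part of the lemma also covers mean-reverting demand whose logarithm is a stationary Ornstein--Uhlenbeck process independent of $\tau$, because Gaussian tails are log-concave.

\subsubsection{Nash equilibria}

For a rule $\beta$, let $\kappa_i:=-g_i/\beta_i$. This is the marginal incentive at which member $i$ breaks even. Define
\[
T(\kappa):=\sup\{Y\ge0:W'(Y)>\kappa\}\in[0,\infty],\qquad\sup\emptyset:=0 .
\]

\begin{theorem}\label{ne}
Let Assumption \ref{ass} hold and let $\beta\in\Delta$. Label the members so that $\kappa_1\le\dots\le\kappa_n$, and put $\Theta_i:=\sum_{j\le i}\theta_j$, with $\Theta_0:=0$.
\begin{enumerate}
\item The following capacities form a Nash equilibrium:
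\begin{equation}\label{merit}
\hat y_i=\min\big\{\theta_i,\,(T(\kappa_i)-\Theta_{i-1})^+\big\},\qquad i=1,\dots,n.
\end{equation}
\item Let $p:=W'(\sum_i\hat y_i)$. A feasible $y$ is a Nash equilibrium if and only if $W'(Y)=p$, $y_i=\theta_i$ whenever $\kappa_i<p$, and $y_i=0$ whenever $\kappa_i>p$.
\item If $W'$ is strictly decreasing, as in \eqref{gbm}, all equilibria have the same total capacity. If in addition at most one producer has $\kappa_i=p$, the equilibrium is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
Consider the household $h$ and the biogas producer $b$ of \cite{AFV}, with $g_h,g_b<0$. Their thresholds coincide exactly when the household's share is $\bar\beta:=g_h/(g_h+g_b)$. For any larger share, the unique equilibrium is
\[
y_h=\min\{\theta_h,T(\kappa_h)\},\qquad y_b=\min\{\theta_b,(T(\kappa_b)-\theta_h)^+\}.
\]
For any smaller share, the two roles are exchanged. Case 6 of \cite[Proposition 4.7]{AFV} allows only the share $\bar\beta$, and \cite[Section 4.3]{AFV} restricts the coordinator accordingly. The argument given there shows that $\bar\beta$ is necessary for both capacities to be \emph{interior}. The other equilibria can be much better, as Section \ref{example} shows.
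\end{remark}

\subsection{Upper-level problem: the coordinator's solution and its efficiency}

We first describe the optimal rule.

\begin{proposition}\label{coord}
Let Assumption \ref{ass} hold and let $S^*>0$. Then a Stackelberg solution exists. Let $(\beta^*,y^*)$ be one, with total capacity $Y^*$, and put $p:=W'(Y^*)$. If $p=0$, all shares equal $1/n$. If $p>0$, all members with $0<y_i^*<\theta_i$ install the same capacity, and there is $v>0$ such that
\begin{equation}\label{shares}
\beta_i^*=\begin{cases}
c_i/p,&0<y_i^*<\theta_i,\\
\max\{c_i/p,\ (v+c_i\theta_i)/W(Y^*)\},&0<y_i^*=\theta_i,\\
\min\{c_i/p,\ v/W(Y^*)\},&0=y_i^*<\theta_i,\\
v/W(Y^*),&\theta_i=0.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

Thus every member gains the same amount $v$, unless this conflicts with its investment decision. Once each producer is assigned to one of the first three lines of \eqref{shares}, the number $Y^*$ determines $y^*$, and the condition $\sum_i\beta_i^*=1$ determines $\beta^*$. Apart from the case $p=0$, the coordinator therefore faces at most $3^m$ maximizations in one variable.

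We now compare this solution with cooperation. Put $q:=(n-1)/n$ and
\[
K_n:=\Big(\frac{e^{n-1}}{n}\Big)^{1/n}=e^qn^{-1/n}<e .
\]
For $z\ge1$, define the increasing functions
\[
h(z):=\frac qz+\frac{z^{n-1}}n,\qquad \ell(z):=\frac{z^n-1}{n}-\ln z,
\]
and let $G_n(\Lambda):=h\big(\ell^{-1}(\ln\Lambda)\big)$ for $\Lambda\ge1$.

\begin{theorem}\label{sharp}
Let Assumption \ref{ass} hold and let $S^*>0$. Put $K:=K_n$ if the demand is regular, or $K:=G_n(\Lambda)$ if it has peak ratio at most $\Lambda$.
\begin{enumerate}
\item Every Stackelberg solution satisfies
\begin{equation}\label{main}
S(y^*)\ \ge\ N^+\ \ge\ N^-\ \ge\ \frac{S^*}{m-1+K}.
\end{equation}
\item Both constants are optimal. For all $n\ge2$, $1\le m\le n$ and $\Lambda>1$, the supremum of $S^*/N^+$ over each of the two classes of communities is the corresponding value $m-1+K$. If $m\ge2$, so is the supremum of $S^*/S(y^*)$. In the regular class, these suprema are approached with martingale geometric Brownian demand and an independent exponential $\tau$.
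\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
For the profit functions of \cite{AFV}, the worst-case ratio is exactly $1+\sqrt{e/2}\approx2.166$, both for Nash welfare and for surplus. With regular demand the ratio is always below $m-1+e$, however many pure consumers join. This matters for communities that admit consumers in order to relieve energy poverty. The proof obtains the guarantee from simple rules, in which all members except one producer have equal shares.
\end{remark}

\begin{remark}
Some condition on demand is necessary. Indeed $G_n(\Lambda)\sim n^{-1/n}(\ln\Lambda)^q$ as $\Lambda\to\infty$, so Assumption \ref{ass} alone gives no positive guarantee, even for two members.
\end{remark}

\subsection{Random generation}\label{secrandom}

Suppose now that a unit of capacity of member $i$ produces $A_i(s)$ at time $s$. The processes $A_i$ are measurable, bounded and nonnegative, and they may be correlated with each other and with $(D,\tau)$. In the definitions of $J_i$, $u_i$, $N$ and $S$, replace $W(Y)$ by
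\[
V(y):=Z\,\mathbb E\Big[\int_0^\tau e^{-rs}\min\big(D(s),A(s)\cdot y\big)\,ds\Big].
\]
We write $\mathbf e_j$ for the $j$-th coordinate vector.

\begin{theorem}\label{random}
Assume that $\mathbb E\big[\int_0^\tau e^{-rs}\mathbf 1_{\{D(s)=A(s)\cdot y\}}ds\big]=0$ for every $y\ge0$. Then, for every $\beta\in\Delta$, the set $E(\beta)$ is nonempty, compact and convex. It consists of the maximizers of $V(y)+\sum_ig_iy_i/\beta_i$.

If moreover $x\mapsto V(x\mathbf e_j)$ is positive with nonincreasing elasticity on $(0,\infty)$ for every producer $j$, then $S^*\le4e\,m\,N^-$.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

The order $m$ is optimal by Theorem \ref{sharp}. For an example, let the demand be regular and satisfy Assumption \ref{ass}, and let $A$ be independent of $(D,\tau)$. Suppose that $A_j(s)\in\{0,\alpha_j\}$, where $\alpha_j>0$ has a positive probability that does not depend on $s$. Then $V(x\mathbf e_j)$ is a multiple of $W(\alpha_jx)$, and the theorem applies. This includes a biogas turbine of constant output together with photovoltaic panels that follow a day and night cycle with uniformly distributed phase.

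\section{Model application}

\subsection{A community in which both members need the incentive}\label{example}

Take the demand of Lemma \ref{reg} with $\sigma^2=Z=r+\lambda$, $\mu=-\sigma^2/2$ and $d=2/3$. Then $\gamma_1=1$ and $\gamma_2=2$, and $W(Y)=Y-Y^2/2$ on $[0,2/3]$. Let $n=2$, $\theta_h=\theta_b=1$ and $g_h=g_b=-c$, with $c=2/5$. Then $S^*=(1-c)^2/2=0.18$.

Case 6 of \cite[Proposition 4.7]{AFV} covers the household shares in $(2/5,3/5)$ and selects $\bar\beta=1/2$. Theorem \ref{ne} gives the following equilibria. The first row is the best equilibrium for $\bar\beta$, and in the other rows the equilibrium is unique.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Household share&$(y_h,y_b)$&$u_h$&$u_b$&$N/S^*$\\
\hline
$1/2$&$(0.1,\,0.1)$&$0.0500$&$0.0500$&$0.556$\\
$3/7$&$(0,\,0.3)$&$0.1093$&$0.0257$&$0.589$\\
$1/5$&$(0,\,0.5)$&$0.0750$&$0.1000$&$0.962$\\
\hline
\end{tabular}
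\end{center}
The second row lies within case 6 and already improves on $\bar\beta$. The third row triples the Nash product of the first. Since $y_b>0$ in every row, the convention in Remark \ref{conv} plays no role.

For $c\in[2/5,1/2)$, the best equilibrium for $\bar\beta$ has $Y=1-2c$ and $N=(1-2c)/2$. As $c\uparrow1/2$, this value tends to zero, while $S^*\to1/8$. Hence a coordinator restricted to $\bar\beta$ has no positive guarantee, in contrast with \eqref{main}.

\subsection{The Italian calibration}

The data in \cite[Section 5]{AFV} give $g_h>0$, $g_b\approx-2.4\cdot10^4$, $\theta_h=0.32$ and $\theta_b=0.2$. From \eqref{gbm} we find $W(0.52)\approx1.015\cdot10^5$ and $W'(0.52)\approx7.6\cdot10^4$. Since $W'(0.52)>-g_b$, full installation maximizes the surplus. At full installation, the two gains are equal for the household share
\[
\beta=\frac12+\frac{g_b\theta_b}{2W(0.52)}\approx0.476 .
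\]
For this share $(1-\beta)W'(0.52)>-g_b$, so full installation is the unique equilibrium and $N=S^*$. This gives a closed form for the optimum that \cite{AFV} computes numerically, and shows that nothing is lost in that example.

\section{Conclusions}

With constant output and an atomless demand distribution, every sharing rule leads to an equilibrium, in which members invest in the order of their unit loss per unit of share. Under regular demand, a fair coordinator loses at most the factor $m-1+K_n$, and this factor is optimal. The extremal examples explain its two terms. The term $m-1$ arises because the shares may suffice to motivate only one of several useful producers. The term $K_n$ arises because a producer with a thin margin invests fully only if it receives almost the whole incentive.

The optimal constant under random generation remains open. So does the question whether the exponential enumeration that follows Proposition \ref{coord} can be avoided.

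\appendix
\section{Appendix}

\subsection{Proofs for the lower-level problem}

\begin{proof}[Proof of Lemma \ref{reg}]
Where $W'(Y)>0$, the reciprocal of the elasticity is
\[
\frac{W(Y)}{YW'(Y)}=\int_0^1\frac{W'(tY)}{W'(Y)}\,dt .
\]
By the log-concavity hypothesis, the integrand is nondecreasing in $Y$ for each $t\in(0,1)$. Once $W'$ vanishes, the elasticity stays at zero. This proves the first claim.

In the Brownian case, $\nu$ is $Z/(r+\lambda)$ times the law of $D(\zeta)$, where $\zeta$ is an independent exponential time with parameter $r+\lambda$. The characteristic function of $\ln(D(\zeta)/d)$ is
\[
\frac{r+\lambda}{r+\lambda-\mathrm i\mu t+\sigma^2t^2/2}=\frac{\gamma_2}{\gamma_2-\mathrm it}\cdot\frac{\gamma_1}{\gamma_1+\mathrm it}.
\]
So this variable has the law of a difference of independent exponential variables with parameters $\gamma_2$ and $\gamma_1$. This gives Assumption \ref{ass} and \eqref{gbm}. By \eqref{gbm}, the ratio $-YW''(Y)/W'(Y)$ increases to $\gamma_2$ on $(0,d)$ and equals $\gamma_2$ afterwards. Hence $W'(e^t)$ is log-concave.
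\end{proof}

\begin{proof}[Proof of Theorem \ref{ne}]
Each $J_i$ is concave and $C^1$ in $y_i$, with derivative $\beta_i(W'(Y)-\kappa_i)$. Therefore $y\in E(\beta)$ if and only if, for every $i$,
\begin{equation}\label{foc}
y_i>0\ \Rightarrow\ W'(Y)\ge\kappa_i,\qquad y_i<\theta_i\ \Rightarrow\ W'(Y)\le\kappa_i .
\end{equation}

1. The numbers $T_i:=T(\kappa_i)$ are nonincreasing in $i$. Let $\hat Y:=\sum_i\hat y_i$. Suppose $\hat y_i>0$, and let $k\ge i$ be the last index with $\hat y_k>0$. For $j<k$ we have $T_j\ge T_k>\Theta_{k-1}\ge\Theta_j$, so $\hat y_j=\theta_j$. Thus $0<\hat Y=\min\{\Theta_k,T_k\}\le T_i$, and $W'(\hat Y)\ge\kappa_i$ by continuity.

Suppose instead $\hat y_i<\theta_i$. Then $T_i<\Theta_i$, and
\[
\hat Y\ge\sum_{j\le i}\min\{\theta_j,(T_i-\Theta_{j-1})^+\}=T_i .
\]
Hence $W'(\hat Y)\le\kappa_i$, and \eqref{foc} holds.

2. Suppose that two equilibria $y,\tilde y$ satisfy $W'(Y)>W'(\tilde Y)$. Then $Y<\tilde Y$, so $y_i<\tilde y_i$ for some $i$. Now \eqref{foc} gives $W'(Y)\le\kappa_i\le W'(\tilde Y)$, a contradiction. Thus $W'(Y)=p$ at every equilibrium, and \eqref{foc} becomes the stated condition.

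3. If $W'$ is strictly decreasing, $p$ determines $Y$. By part 2, it also determines each $y_i$ with $\kappa_i\ne p$. If at most one producer remains, its capacity is determined by $Y$.
\end{proof}

\subsection{Auxiliary results}

For $R,P,S\ge0$, define
\[
H(R,P):=nR^{1/n}\Big(\frac P{n-1}\Big)^q,\qquad
\Psi(S,P):=\max_{0\le t\le\min(S,P)}H(S-t,t).
\]
Thus $H(R,P)$ is the Nash welfare when one member gains $R$ and the others divide $P$ equally. The map $t\mapsto H(S-t,t)$ is strictly increasing on $[0,qS]$ and takes its maximum value $S$ at $t=qS$. So $\Psi(S,P)=S$ if $P\ge qS$, and $\Psi(S,P)=H(S-P,P)$ if $P\le qS$. In the latter case $S-P\ge P/(n-1)$. It follows that $\Psi(S,P)\ge P$ whenever $P\le S$. Also, $\Psi$ is nondecreasing in both arguments and homogeneous of degree one.

Direct computation gives, for $z\ge1$,
\begin{equation}\label{ident}
h'(z)=\frac qz\,\ell'(z),\qquad \Psi\Big(h(z),\frac qz\Big)=H\Big(\frac{z^{n-1}}n,\frac qz\Big)=1 .
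\end{equation}

We first study a producer $j$ as if nobody else could invest. Put
\[
f_j(x):=W(x)-c_jx,\qquad s_j:=\max_{[0,\theta_j]}f_j .
\]
Call $(b,x)\in[0,1]\times[0,\theta_j]$ a \emph{response pair} if $x$ maximizes $t\mapsto bW(t)-c_jt$ on $[0,\theta_j]$. Such a pair divides $f_j(x)$ into the two nonnegative amounts
\[
R:=bW(x)-c_jx,\qquad P:=(1-b)W(x).
\]
Let $M_j$ be the supremum of $H(R,P)$ over all response pairs.

\begin{lemma}\label{single}
Under Assumption \ref{ass}, the following hold for every producer $j$.
\begin{enumerate}
\item $xf_j'(x)\le M_j$ for all $x\in[0,\theta_j]$.
\item If the demand is regular, then $s_j\le K_nM_j$. If also $s_j>0$, then for each $L>0$ there is a response pair with $P=LR$ and $s_j\le e^LR$.
\item If the peak ratio is at most $\Lambda$, then $s_j\le G_n(\Lambda)M_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $j$. If $s=0$, then $f'\le0$ and all claims are trivial. Let $s>0$, and let $\bar x$ be the smallest maximizer of $f$ on $[0,\theta]$. Then $f'>0$ on $[0,\bar x)$.

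For $0<x<\bar x$, put $b(x):=c/W'(x)\in[0,1)$. Then $(b(x),x)$ is a response pair. The function $b$ is continuous and nondecreasing, with a limit $\bar b$ at $\bar x$. The point $\bar x$ is a best response to the shares $\bar b$ and $1$, hence to every share between them. We obtain a continuous path of response pairs: first $(b(x),x)$ for $0<x<\bar x$, and then $(b,\bar x)$ for $\bar b\le b\le1$.

Along this path, $f=R+P$ is positive and nondecreasing. On its first part, concavity gives
\[
P=f'(x)\frac{W(x)}{W'(x)}\ge xf'(x),\qquad f(x)\le xf'(0).
\]
So $P/f\to1$ as $x\downarrow0$. At the end of the path, $P/f=0$.

1. We claim that
\begin{equation}\label{psi}
\Psi\big(f(x),xf'(x)\big)\le M,\qquad0<x<\bar x .
\end{equation}
If $P\le qf(x)$ at the pair $(b(x),x)$, then $M\ge H(R,P)=\Psi(f(x),P)$, and \eqref{psi} follows from $P\ge xf'(x)$. Otherwise some later point of the path has $P/f=q$. At that point $H(R,P)=f\ge f(x)$, and \eqref{psi} follows again.

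Since $xf'(x)\le f(x)$, inequality \eqref{psi} gives part 1 for $x<\bar x$, and by continuity for $x=\bar x$. On $(\bar x,\theta]$ we have $f'\le0$.

2. Choose a point $(b,x)$ of the path with $P/f=L/(1+L)$, so that $P=LR$. If $x=\bar x$, then $s=(1+L)R\le e^LR$. Otherwise, for $x\le t<\bar x$, regularity gives
\[
W(t)-tW'(t)\ge b(t)\big(W(t)-tW'(t)\big)=ct\Big(\frac{W(t)}{tW'(t)}-1\Big)
\ge ct\Big(\frac{W(x)}{xW'(x)}-1\Big)=\frac{tR}x .
\]
Hence $(f(t)/t)'=-(W(t)-tW'(t))/t^2\le-R/(xt)$. We integrate from $x$ to $\bar x$ and put $\rho:=\bar x/x$. This yields
\[
s\le R\rho\,(1+L-\ln\rho)\le R\rho\,e^{L-\ln\rho}=e^LR .
\]
For $L=q$ we have $M\ge H(R,qR)=n^{1/n}R$, so $s\le K_nM$.

3. By part 1, $M>0$. Since $G_n\ge1$, we may assume $s>M$. As $W'$ vanishes beyond $\Lambda d_0$, we have $\bar x\le\Lambda d_0$. As $f$ is linear on $[0,d_0]$, part 1 gives $f(x)=xf'(x)\le M$ for $x\le\min(d_0,\bar x)$. So $f(x_1)=M$ for some $x_1\in[d_0,\bar x)$.

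On $[x_1,\bar x]$, define $z(x)\ge1$ by $f(x)=Mh(z(x))$. The function $z$ is continuous, with $z(x_1)=1$. On $(x_1,\bar x)$ it is $C^1$ and larger than $1$. There, \eqref{psi} and \eqref{ident} give
\[
\Psi\big(h(z),xf'(x)/M\big)\le1=\Psi\big(h(z),q/z\big).
\]
Since $q/z<qh(z)$, strict monotonicity implies $xf'(x)\le Mq/z$. By the first identity in \eqref{ident}, this says $\frac d{dx}\ell(z(x))\le1/x$. Therefore $\ell(z(\bar x))\le\ln(\bar x/x_1)\le\ln\Lambda$, which gives $s\le G_n(\Lambda)M$.
\end{proof}

In the actual game, other members may invest and push $j$ out. The next lemma shows that the coordinator still obtains $M_j$.

\begin{lemma}\label{entry}
Let Assumption \ref{ass} hold, and put $\Phi_\beta(y):=W(Y)-\sum_ic_iy_i/\beta_i$. Every $y\in E(\beta)$ satisfies $u_i=\beta_iW(Y)-c_iy_i$ for all $i$, maximizes $\Phi_\beta$ over the feasible capacities, and satisfies
\begin{equation}\label{prod}
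\prod_iu_i\ \ge\ \Big(\prod_i\beta_i\Big)\,W(Y)^{n-1}\max\Phi_\beta .
\end{equation}
Moreover, $N^-\ge M_j$ for every producer $j$.
\end{lemma}

\begin{proof}
Let $y\in E(\beta)$. If $g_i>0$, then $y_i=\theta_i$, and this choice also maximizes $W(Y)$ in $y_i$. So, for every $i$, we have $u_i=\beta_iW(Y)-c_iy_i$, and $y_i$ maximizes this expression given the other capacities. Thus $y$ maximizes $\Phi_\beta$ in each coordinate. Since $\Phi_\beta$ is concave and $C^1$ on a box, $y$ is a global maximizer.

Put $a_i:=c_iy_i/\beta_i\ge0$. From $\Phi_\beta(y)\ge\Phi_\beta(0)=0$ we get $\sum_ia_i\le W(Y)$. The inequality $\prod_i(1-t_i)\ge1-\sum_it_i$, valid for $t_i\in[0,1]$, then gives
\[
\prod_i\big(W(Y)-a_i\big)\ge W(Y)^{n-1}\Big(W(Y)-\sum_ia_i\Big).
\]
This proves \eqref{prod}.

Now let $(b,x)$ be a response pair of $j$ with $R,P>0$, so that $0<b<1$ and $x>0$. For $b'\in(b,1)$, consider the rule
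\begin{equation}\label{rule}
\beta_j=b',\qquad\beta_i=\frac{1-b'}{n-1}\quad(i\ne j).
\end{equation}
Every $y\in E(\beta)$ satisfies $W(Y)\ge W(x)$. Indeed, if $Y<x$, then $y_j<\theta_j$, and
\[
b'W'(Y)\le c_j\le bW'(x)\le bW'(Y).
\]
This forces $W'(Y)=0$, and so $W(Y)=W(x)$. Also, $b'\max\Phi_\beta\ge b'\Phi_\beta(x\mathbf e_j)\ge R$. By \eqref{prod}, every $y\in E(\beta)$ therefore has
\[
N(\beta,y)\ge H\big(R,(1-b')W(x)\big).
\]
Letting $b'\downarrow b$ gives $N^-\ge H(R,P)$.
\end{proof}

Finally, we record that
\begin{equation}\label{fb}
S^*=\max_y\Big(W(Y)-\sum_ic_iy_i\Big)\le\sum_{j:\,\theta_j>0}s_j .
\]
For the equality, both maximized functions are nondecreasing in each $y_i$ with $g_i>0$, and they agree when all these coordinates equal $\theta_i$. The inequality holds because $W$ is subadditive.

\subsection{Proofs for the upper-level problem}

\begin{proof}[Proof of Proposition \ref{coord}]
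By \eqref{fb}, some $s_j$ is positive. Lemmas \ref{single}(1) and \ref{entry} then give $N^+>0$. Allow $\beta$ to range over the closed simplex. The pairs $(\beta,y)$ with $y$ an equilibrium form a compact set, on which $N$ is continuous. If $\beta_i=0$, then $u_i=0$ and $N=0$. So the maximum is attained at a rule in $\Delta$.

If $p=0$, then \eqref{foc} shows that $c_iy_i^*=0$ for all $i$, and that $y^*$ is an equilibrium for every rule. The Nash product is $W(Y^*)^n\prod_i\beta_i$, so the shares are equal.

Let $p>0$. A member with $0<y_i^*<\theta_i$ has $\beta_i^*=c_i/p$, and hence $u_i=\beta_i^*(W(Y^*)-py_i^*)$. Suppose that two such members had different capacities. Moving these slightly closer, with the same sum, would preserve \eqref{foc} and increase the Nash product. So their capacities are equal.

Now fix $y^*$. By \eqref{foc}, it is an equilibrium exactly for the rules with $\beta_i\ge c_i/p$ when $y_i^*>0$ and $\beta_i\le c_i/p$ when $y_i^*<\theta_i$. Under these linear constraints and $\sum_i\beta_i=1$, the rule $\beta^*$ maximizes $\sum_i\ln(\beta_iW(Y^*)-c_iy_i^*)$. Let $\xi$ be the multiplier of the sum constraint. For a member whose share is not fixed, the Karush--Kuhn--Tucker conditions say that $W(Y^*)/u_i$ equals $\xi$ if no bound is active. It is at most $\xi$ at a lower bound and at least $\xi$ at an upper bound. If $\xi>0$, this is \eqref{shares} with $v=W(Y^*)/\xi$. If $\xi\le0$, all these members are at upper bounds, and \eqref{shares} holds for any large $v$.
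\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: the guarantee.} Only the last inequality in \eqref{main} needs proof. Let $y$ attain the maximum in \eqref{fb}, and let $k$ be a producer with the largest capacity $y_k$. By concavity,
\[
W(Y)\le W(y_k)+W'(y_k)\sum_{j\ne k}y_j\le W(y_k)+\sum_{j\ne k}y_jW'(y_j),
\]
where the sums run over producers. Lemmas \ref{single} and \ref{entry} now give
\[
S^*\le f_k(y_k)+\sum_{j\ne k}y_jf_j'(y_j)\le KM_k+\sum_{j\ne k}M_j\le(m-1+K)N^- .
\]

\emph{Step 2: communities with thin margins.} Let $\pi\ge0$ be continuous and nonincreasing on an interval $[0,\theta]$, and put $\varphi(x):=\int_0^x\pi$. Suppose that $\omega>0$ satisfies
\begin{equation}\label{omega}
\Psi\big(\varphi(x),x\pi(x)\big)\le\omega,\qquad0\le x\le\theta .
\end{equation}
Suppose also that, for every small $\delta>0$, the class under study contains a demand and a tariff with $W'=1+\delta\pi$ on $[0,\theta]$. We show that the suprema in part 2 are at least $m-1+\varphi(\theta)/\omega$.

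Fix $\omega'>\omega$. Let producer $1$ have $g_1=-1$ and $\theta_1=\theta$. Let producers $j=2,\dots,m$ have $g_j=-2/3$ and $\theta_j=3\delta\omega'$. For small $\delta$, we can install these small plants in full and let producer $1$ bring the total to $\theta$. This shows that
\begin{equation}\label{low}
S^*\ge\delta\big(\varphi(\theta)+(m-1)\omega'\big).
\end{equation}
Put $t_\delta:=1+3\delta\pi(0)$, and take $\delta$ so small that $t_\delta<4/3$ and $t_\delta\omega<\omega'$. By \eqref{foc}, a producer who invests at an equilibrium has $\beta_i\ge c_i/W'(0)>1/2$. So at most one producer invests, and there are three cases.
\begin{itemize}
\item If nobody invests, then $N=0$.
\item If a producer $j\ge2$ invests, then $N\le S(y)\le(1/3+\delta\pi(0))\,3\delta\omega'=t_\delta\delta\omega'$.
\item If producer $1$ installs $x>0$, then $S(y)=\delta\varphi(x)$ and $\beta_1\ge1/(1+\delta\pi(x))$. The other members together gain $(1-\beta_1)W(x)\le t_\delta\delta x\pi(x)$. The inequality of arithmetic and geometric means and \eqref{omega} give
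\[
N\le\Psi\big(\delta\varphi(x),t_\delta\delta x\pi(x)\big)\le t_\delta\delta\omega<\delta\omega' .
\]
\end{itemize}
Thus $N^+\le t_\delta\delta\omega'$. If $m\ge2$, Lemmas \ref{single}(1) and \ref{entry} also give $N^+\ge\theta_2f_2'(\theta_2)\ge\delta\omega'$. Every Stackelberg solution then falls under the second case, so $S(y^*)\le t_\delta\delta\omega'$. We compare these bounds with \eqref{low}, let $\delta\downarrow0$, and then let $\omega'\downarrow\omega$. This proves the claim of Step 2.

\emph{Step 3: geometric Brownian demand.} Fix $\varepsilon>0$. Choose
\[
\sigma^2=\frac{2(r+\lambda)}{\varepsilon(1+\varepsilon)},\qquad\mu=-\frac{\sigma^2}2 .
\]
Then $D$ is a martingale, $\gamma_1=\varepsilon$ and $\gamma_2=1+\varepsilon$. For $0<\delta\le\varepsilon$, choose
\[
Z=(r+\lambda)\Big(1+\frac\delta\varepsilon\Big),\qquad
d^{\,\varepsilon}=\frac{1+\varepsilon}{1+2\varepsilon}\Big(1+\frac\varepsilon\delta\Big)>1 .
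\]
By \eqref{gbm}, $W'=1+\delta\pi$ on $[0,1]$, where $\pi(x)=(1-x^\varepsilon)/\varepsilon$. Here
\[
\varphi(x)=x\pi(x)+\frac{x^{1+\varepsilon}}{1+\varepsilon},\qquad\varphi(1)=\frac1{1+\varepsilon}.
\]
Write $x=e^{-L}$. Then $x\pi(x)\le xL$ and $\varphi(x)\le x(1+L)$. For $0\le t\le L$, we have $x(1+L-t)^{1/n}\le xe^{L-t}=e^{-t}$. Since $e^{-t}t^q$ is largest at $t=q$,
\[
H\big(x(1+L-t),xt\big)\le ne^{-t}\Big(\frac t{n-1}\Big)^q\le n^{1/n}e^{-q}=\frac1{K_n}.
\]
By the monotonicity of $\Psi$, condition \eqref{omega} holds with $\theta=1$ and $\omega=1/K_n$. Step 2 gives the lower bound $m-1+K_n/(1+\varepsilon)$, and we let $\varepsilon\downarrow0$.

\emph{Step 4: bounded peak ratio.} Let $\varphi_0(x):=x$ on $[0,1]$ and $\varphi_0(x):=G_n(x)$ for $x\ge1$. This function is continuous. Let $\pi_0$ be its right derivative. By \eqref{ident}, for $x\ge1$ we have $x\pi_0(x)=q/z$, where $z=\ell^{-1}(\ln x)$. So $\pi_0$ is nonincreasing, and its only discontinuity is a jump from $1$ to $q$ at $x=1$. Moreover $\Psi(\varphi_0(x),x\pi_0(x))\le1$ for all $x$. This follows from \eqref{ident} for $x\ge1$, and from $\Psi(S,P)\le S$ for $x<1$.

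For small $\eta>0$, obtain a continuous function $\pi\le\pi_0$ by replacing $\pi_0$ on $[1-\eta,1]$ with the affine function that goes from $1$ to $q$. Take $\theta:=(1-2\eta)\Lambda>1$. Then \eqref{omega} holds with $\omega=1$.

Let $W'=1+\delta\pi$ on $[0,\theta]$, and let $W'$ then decrease affinely to zero at $(1-\eta)\Lambda$. This function arises from a demand that is constant in time and has survival function $W'/W'(0)$, with an independent exponential $\tau$ and $Z=(r+\lambda)W'(0)$. The demand is atomless and lies in $[1-\eta,(1-\eta)\Lambda]$. Step 2 gives the lower bound $m-1+\varphi(\theta)$, which tends to $m-1+G_n(\Lambda)$ as $\eta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
The function $V$ is concave, nondecreasing and subadditive, with $V(0)=0$. By the first hypothesis and dominated convergence, it is $C^1$. The members' first-order conditions are exactly those for maximizing the concave function $V(y)+\sum_ig_iy_i/\beta_i$ on the box of feasible capacities. This proves the first claim.

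The proofs of \eqref{prod} and \eqref{fb}, and of the fact that equilibria maximize $\Phi_\beta$, use only these properties. They remain valid with $V(y)$ in place of $W(Y)$. Apply \eqref{prod} to equal shares, and note that $V(y)\ge\Phi_\beta(y)=\max\Phi_\beta$. We obtain
\begin{equation}\label{equal}
N^-\ge V(w)-n\,c\cdot w\qquad\text{for every feasible }w .
\end{equation}

Define $s_j$ and the response pairs of $j$ using $x\mapsto V(x\mathbf e_j)$ in place of $W$. The proof of Lemma \ref{single}(2) applies to this function. So, if $s_j>0$, there is a response pair $(b,x)$ with $P=R\ge s_j/e$. We raise the share of $j$ in order to control all equilibria, an idea used for combinatorial contracts in \cite{DEFK}. Take the rule \eqref{rule} with $b':=(1+b)/2$. Let $y\in E(\beta)$, and put $w:=y-y_j\mathbf e_j$.

From $\Phi_\beta(y)\ge\Phi_\beta(y_j\mathbf e_j)$ and subadditivity,
\[
\frac{n-1}{1-b'}\,c\cdot w\le V(y)-V(y_j\mathbf e_j)\le V(w).
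\]
Hence $n\,c\cdot w\le2(1-b')V(w)=(1-b)V(w)$, and \eqref{equal} gives $bV(w)\le N^-$.

Member $j$ could deviate to $x$, so
\[
b'V(y)-c_jy_j\ge b'V(x\mathbf e_j)-c_jx=R+P/2 .
\]
On the other hand, by subadditivity and the definition of a response pair,
\[
bV(y)-c_jy_j\le bV(w)+bV(y_j\mathbf e_j)-c_jy_j\le N^-+R .
\]
We subtract these two inequalities and use $b'-b=1-b'$. This gives
\[
(1-b')V(y)\ge Q:=(P/2-N^-)^+ .
\]
Also $b'\max\Phi_\beta\ge b'\Phi_\beta(x\mathbf e_j)=R+P/2\ge Q$. By \eqref{prod}, $N(\beta,y)\ge H(Q,Q)\ge Q$ for every $y\in E(\beta)$. Therefore $N^-\ge P/2-N^-$, and so $s_j\le eP\le4eN^-$. Summing over the producers and using \eqref{fb} completes the proof.
\end{proof}

\end{document}
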